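# Maximum Potential-Based Flows with Switches: Approximation Schemes and Tight Inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gas, water, and DC power networks, the flow on a line is determined by the potentials at its ends, and operators influence it by setting switches. We determine how well the maximum flow between two nodes can be approximated in such networks. We assume a power law of fixed rational order $r\ge1$, symmetric line capacities, switches without flow bounds, and a common potential interval. All negative results assume $\mathrm P\ne\mathrm{NP}$.

Series-parallel networks admit an FPTAS, but no pseudo-polynomial exact algorithm. After adding one line, no ratio $m^{1-\varepsilon}$ is achievable, where $m$ is the number of lines, even if every line has a switch. If the bounds have polynomial spread, a minor-closed class of graphs admits an FPTAS exactly if its treewidth is bounded; on every other such class, no ratio $m^{1-\varepsilon}$ is achievable. In general networks, the best polynomial-time ratio is $\Theta(\kappa^{1/r})$, and it is $\Theta(\kappa^{1/(r+1)})$ if every line has a switch. Here, $\kappa\ge 1$ bounds the potential range divided by the smallest potential drop that saturates a line.

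*Key words and phrases.* Potential-based flows, Transmission switching, Series-parallel graphs, Treewidth, Hardness of approximation.

## 1. Introduction

The flow in an energy network follows physical laws and cannot be routed freely. It can be influenced by switches, such as valves and circuit breakers, and disconnecting a line may increase the amount that can be transported. The counterpart of the classical maximum flow problem therefore asks for the best setting of the switches.

Gross, Pfetsch, Schewe, Schmidt, and Skutella [10] studied this problem for general potential-based flows. They showed that it is easy without switches and NP-hard with them, and that real networks contain large series-parallel parts. They asked whether series-parallel networks allow a pseudo-polynomial algorithm, and whether anything positive can be said about general networks with switches. Lehmann, Grastien, and Van Hentenryck [15] asked whether the DC power version can be approximated well on cacti or on realistic networks.

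We answer the two questions from [10] and locate the boundary between approximable and inapproximable networks. Table 1 lists the results. They hold in the model of Section 2, which has a power law of rational order $r\ge1$, symmetric capacities, and a common potential interval. A network is *fully switchable* if every line has its own switch. We write $m$ for the number of arcs and $\langle G\rangle$ for the encoding length. The spread and the parameter $\kappa$ are defined in (2).

Table 1. Approximability of the maximum $s$-$t$-flow with switches

| Networks | Achievable | Impossible unless P = NP | Theorem |
|---|---|---|---|
| series-parallel | FPTAS | exact in pseudo-polynomial time | 4.1, 4.2 |
| Wheatstone bridge with parallel lines | | $2^{\langle G\rangle^{1-\varepsilon}}$ | 4.4 |
| series-parallel plus one line, fully switchable | $O(m)$ | $m^{1-\varepsilon}$ | 4.5 |
| bounded treewidth, polynomial spread | FPTAS | exact in polynomial time | 4.2, 5.1 |
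| planar, polynomial spread, fully switchable | $O(m)$ | $m^{1-\varepsilon}$ | 5.3 |
| general | $2\kappa^{1/r}$ | $c\,\kappa^{1/r}$ | 6.2 |
| general, fully switchable | $5\kappa^{1/(r+1)}$ | $c\,\kappa^{1/(r+1)}$ | 6.2 |

Here, $c>0$ depends only on $r$. None of our algorithms violates a flow or potential bound.

Section 2 introduces the model and discusses earlier work, and Section 3 collects tools for passive networks. Section 4 shows that, for arbitrary data, approximability ends at series-parallel graphs. Section 5 shows that, for polynomial spread, it ends at bounded treewidth. The scheme given there also handles many sources and sinks, and it answers the question from [15] for cacti of polynomial spread. Section 6 treats general networks. It turns out that switching off overloaded lines until none is left is an optimal algorithm for fully switchable networks, up to a constant factor in terms of $\kappa$.

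## 2. Basic Model

**2.1. Potential Networks.** We fix a rational $r\ge1$ and let $\psi(x)=\operatorname{sgn}(x)|x|^r$. This covers DC power ($r=1$), water ($r=1.852$), and gas ($r=2$). A *potential network* is a graph $G=(V,A)$ with $n$ nodes and $m$ arcs, possibly parallel. Arc directions only fix the sign of the flow.

A *line* $a=(v,w)$ has a *resistance* $\beta_a>0$ and a *capacity* $u_a>0$. Its flow $x_a$ and the potentials $\pi$ must satisfy

$$\pi_v-\pi_w=\beta_a\psi(x_a),\qquad |x_a|\le u_a. \tag{1}$$

Its *drop limit* $d_a=\beta_au_a^r$ is the potential difference at which it is saturated.

A *switch* is either on or off. If it is on, its ends have equal potentials and its flow is unrestricted. If it is off, it carries no flow and does not couple the potentials. A line in series with a switch of its own is a *switchable line*, and we count it as one arc. A network is *fully switchable* if all arcs are switchable lines. A *setting* specifies the state of every switch.

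A *potential-based $b$-flow* has net outflow $b_v$ at each node $v$ and satisfies the equations in (1) and the switch conditions. For an *$s$-$t$-flow of value $F$*, we have $b_s=F=-b_t$ and $b_v=0$ otherwise. It is *feasible* if it obeys the capacities and all potentials lie in a given interval $[0,\Pi]$.

**2.2. Algorithmic Problems.** All input numbers are rational and encoded in binary. We assume that $s$ and $t$ are connected, but not by switches alone.

> $s$-$t$-MaxFlow
> **Input:** A potential network $G$, nodes $s,t$, and $\Pi>0$.
> **Problem:** Find a setting and a feasible $s$-$t$-flow of maximal value OPT.

Flows may be irrational. An algorithm with *ratio* $\rho$ therefore returns, in polynomial time, a setting and a rational $F\ge\mathrm{OPT}/\rho$ such that the flow of value $F$ is feasible. An FPTAS achieves ratio $1+\varepsilon$ in time polynomial in $\langle G\rangle$ and $1/\varepsilon$. We use two dimensionless parameters:

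$$\operatorname{spread}(G)=\max\Big\{\frac{u_{\max}}{u_{\min}},\frac{d_{\max}}{\Pi}\Big\},\qquad \kappa(G)=\max\Big\{1,\frac{\Pi}{d_{\min}}\Big\}. \tag{2}$$

The scheme in Section 5 applies to a more general problem.

> MaxThroughput
> **Input:** A potential network, disjoint sets of sources and sinks with limits $\bar b_v>0$, and a possibly unbounded potential interval $[\underline\pi_v,\overline\pi_v]$ for each node.
> **Problem:** Maximize the total supply of a potential-based $b$-flow that obeys the capacities and intervals, where $0\le b_v\le\bar b_v$ at sources, $-\bar b_v\le b_v\le0$ at sinks, and $b_v=0$ elsewhere.

**2.3. Earlier Work.** See [17] for a survey and [8] for recent exact methods. Weak NP-hardness on series-parallel networks is due to Szabó [20] for gas and to Kocuk et al. [13] for DC power.

For DC power, Lehmann et al. [14] proved strong NP-hardness on planar networks. With two sources and two sinks, they also excluded the ratio $2^{(\log n)^{1-\varepsilon}}$ unless NP has quasi-polynomial algorithms. This is the strongest earlier inapproximability result for the maximum flow problem that we know of. We reuse their idea that raising a resistance by switching amounts to finding a long path. Grastien et al. [9] gave exact algorithms for special structures and a 2-approximation for cacti.

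Bienstock and Muñoz [2] treat polynomial optimization problems of bounded treewidth, but their solutions satisfy the constraints only approximately. Rounded dynamic programming on series-parallel graphs is a standard technique; see [1] for a related problem. Lemma 6.1 adapts the edge removal argument of Christiano et al. [3]. Theorem 6.2(1) has a counterpart in selfish routing, where Roughgarden [19] showed that keeping all edges is an optimal approximation algorithm.

## 3. Passive Networks

Once a setting is fixed, we delete the arcs that are off and contract the switches that are on. We use the following facts about the resulting passive network; see [4] and [10, Sections 3–5].

**(P1)** If $b$ sums to zero on each component, there is a potential-based $b$-flow. It is unique on the lines and minimizes the *energy* $E(x)=\sum_a\beta_a|x_a|^{r+1}$ among all classical $b$-flows. Scaling it by $\theta>0$ scales the potentials by $\theta^r$.

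**(P2)** The flow is acyclic. An $s$-$t$-flow of value $F$ thus decomposes into at most $m$ paths, and $|x_a|\le F\le m\,u_{\max}$ if it is feasible. All potentials in the component of $s$ lie between $\pi_t$ and $\pi_s$, and $E(x)=F(\pi_s-\pi_t)$. The potential bounds therefore reduce to $\pi_s-\pi_t\le\Pi$.

**(P3)** A connected network with two terminals acts like one line. Its *effective resistance* does not increase when switches are turned on. Resistances $\beta$ add up in series, and the values $\beta^{-1/r}$ add up in parallel.

Since $E$ is uniformly convex, the ellipsoid method [11] computes the flow to any polynomial number of bits in polynomial time. We often use that $|\xi^{1/r}-\zeta^{1/r}|\le|\xi-\zeta|^{1/r}$ for $\xi,\zeta\ge0$.

The next lemma bounds the effect of small errors, independently of the resistances.

**Lemma 3.1.** *In a passive network, let $\tilde x$ be a classical $b$-flow and $\tilde\pi\in\mathbb R^V$. Put $y_a=\psi^{-1}((\tilde\pi_v-\tilde\pi_w)/\beta_a)$ for $a=(v,w)$. If $|\tilde x_a-y_a|\le\eta$ for all lines, then the potential-based $b$-flow $(x,\pi)$ satisfies $|x_a-\tilde x_a|\le2m\eta$ for all lines.*

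*Proof.* Let $z=x-y$ and $\sigma=\pi-\tilde\pi$. On each line $a=(v,w)$, the numbers $z_a$ and $\sigma_v-\sigma_w$ have the same sign. If $z_a\ne0$, choose a set $S=\{v':\sigma_{v'}>\theta\}$ that contains exactly one end of $a$. On the boundary of $S$, the vector $z$ points outward, so $|z_a|$ is at most the net outflow of $z$ from $S$. This equals the net outflow of $\tilde x-y$, which is at most $m\eta$. Hence $|x_a-\tilde x_a|\le(m+1)\eta$. □

**Lemma 3.2.** *Let $G'$ arise from $G$ by increasing each resistance by a factor of at most $1+\delta$, where $\delta=u_{\min}/(4m^2u_{\max})$. For each setting, the largest feasible values in $G$ and $G'$ differ by a factor of at most 2.*

*Proof.* Let $(x,\pi)$ be feasible with value $F$ in one of the networks. In the other network, Lemma 3.1 applies to $(x,\pi)$ with $\eta=\delta F$. The flow of value $F$ in that network thus differs from $x$ by at most $2m\delta F\le u_{\min}/2$ on each line. By (P1) and (P2), its potential drop is at most $(1+\delta)\Pi$. Half of this flow is feasible. □

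We may therefore use irrational resistances in reductions. Rounding them up costs a factor of at most 4 in the gap.

**Observation 3.3.** *On fully switchable networks, ratio $O(m)$ is achievable.*

*Proof.* One path in the decomposition of an optimal flow carries at least $\mathrm{OPT}/m$. This amount remains feasible when all other lines are switched off. The best single path is found by computing, for each capacity threshold, a path of least resistance. □

## 4. Series-Parallel Graphs

An *$s$-$t$-series-parallel graph* (SPG) is built from single arcs by series and parallel compositions.

**Theorem 4.1.** *$s$-$t$-MaxFlow has an FPTAS on SPGs.*

*Proof.* Consider a subnetwork in the binary decomposition tree. A setting of it is *open* if the terminals are disconnected and *short* if they are joined by switches that are on. Otherwise, it is described by a pair $(\beta,u)$, consisting of the effective resistance and the largest flow value that obeys the capacities.

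Open settings are absorbing for series composition and neutral for parallel composition. For short settings, the roles are reversed. Two pairs compose to

$$\beta=\beta_1+\beta_2,\qquad u=\min\{u_1,u_2\}$$

in series, and to

$$\beta^{-1/r}=\beta_1^{-1/r}+\beta_2^{-1/r},\qquad u=\min_{i=1,2}u_i(\beta_i/\beta)^{1/r}$$

in parallel. At the root, the largest feasible value is $\min\{u,(\Pi/\beta)^{1/r}\}$.

Let $\delta=\varepsilon/(2m^2)$. We compute a list of settings for each subnetwork by combining the lists of its children in all ways. We keep one open and one short setting if they exist. For the others, we compute $(\ln\beta,\ln u)$ up to $\delta/4$ and keep one setting per cell of a grid of width $\delta/2$. Since $\beta_{\min}/m^r\le\beta\le m\beta_{\max}$ and $u_{\min}\le u\le mu_{\max}$, the lists have polynomial length.

We claim that, at height $h$, every pair is represented with error at most $h\delta$ in $\ln\beta$ and at most $h^2\delta$ in $\ln u$. Both formulas for $\beta$ are monotone and homogeneous of degree one, so they do not increase the error in $\ln\beta$. By induction, the errors before thinning are at most $(h-1)\delta$ and $(h-1)^2\delta+2(h-1)\delta$. Thinning adds at most $\delta$ to each, which proves the claim. The best setting in the root list thus has value at least $e^{-\varepsilon/2}\,\mathrm{OPT}$. □

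The first question from [10] has a negative answer. We use the theorem of Wojtczak [21, Corollary 2] that SubsetSum is NP-complete for rational numbers whose numerators and denominators are encoded in unary.

**Theorem 4.2.** *$s$-$t$-MaxFlow is NP-hard on SPGs with integer data of polynomial magnitude.*

*Proof.* Let $k_1,\dots,k_N$ be the items and $X$ the target. After multiplying by its denominator, we may assume that $X$ is an integer. Write $r=p/q$ and $k_i=\alpha_i/\gamma_i$ with positive integers. All capacities are 1, and $\Pi=2$.

Join $s$ to $t$ by a line of resistance 2, and join $s$ to a node $v$ by $X$ lines of resistance 1. For each $i$, join $v$ to $t$ by a switch followed by $\alpha_i\gamma_i^{q-1}$ parallel lines of resistance $\gamma_i^p$. At potential drop 1, this bundle carries $k_i$ within its capacities.

A flow has value $X+1$ exactly if all lines at $s$ are saturated. This means $\pi_s-\pi_t=2$ and $\pi_v-\pi_t=1$. It is possible exactly if the items of the bundles that are on sum to $X$. □

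This is consistent with Theorem 4.1 because OPT need not be an integer.

The *Wheatstone bridge* has nodes $s,v,w,t$ and all arcs between them except $(s,t)$. A two-terminal graph in which every arc lies on an $s$-$t$-path is an SPG exactly if it does not have the bridge as a minor with the same terminals [6, 16].

**Lemma 4.3.** *In the bridge, let $(v,t)$, $(s,w)$, $(w,t)$, and $(v,w)$ be lines of resistance 1 without switches. Replace $(s,v)$ by a subnetwork with effective resistance $\gamma^{-r}$, where $\gamma=0$ if it is disconnected. Let $(v,w)$ have capacity 1, and let all other capacities be at least $\Pi\ge2$. If $\gamma=1$, the value $\Pi^{1/r}$ is feasible. Otherwise, every feasible value is at most $5+8/|\gamma-1|$.*

*Proof.* If $\gamma=1$, then $(v,w)$ carries no flow, and the value $2(\Pi/2)^{1/r}\ge\Pi^{1/r}$ is feasible.

In general, let $x_1,\dots,x_4\ge0$ be the flows on $(s,v)$, $(v,t)$, $(s,w)$, and $(w,t)$. Conservation gives $|x_1-x_2|\le1$ and $|x_3-x_4|\le1$. From $|\pi_v-\pi_w|\le1$, we get $|x_2-x_4|\le1$ and $|x_1-\gamma x_3|\le\gamma$. Hence $|x_1-x_3|\le3$ and $|\gamma-1|x_3\le3+\gamma\le4+|\gamma-1|$. The value is at most $2x_3+3$, which proves the bound. □

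**Theorem 4.4.** *Let $\mathcal C$ be a class of two-terminal graphs that is closed under adding parallel arcs and under minors that keep the terminals distinct. If $\mathcal C$ does not contain the Wheatstone bridge, then $s$-$t$-MaxFlow has an FPTAS on $\mathcal C$. Otherwise, for every $\varepsilon>0$, ratio $2^{\langle G\rangle^{1-\varepsilon}}$ is not achievable on $\mathcal C$ unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Arcs that lie on no $s$-$t$-path carry no flow and can be removed. The first claim thus follows from Theorem 4.1.

For the second, take a SubsetSum instance with positive integers $k_1,\dots,k_N\le X$ and encoding length $\sigma$. In Lemma 4.3, replace $(s,v)$ by parallel switchable lines with resistances $(X/k_i)^r$. Let $L=\sigma^{\lceil2/\varepsilon\rceil}$, and let $\Pi$ and all large capacities equal $2^{\lceil r\rceil L}$.

If the instance is solvable, then $\mathrm{OPT}\ge2^L$. Otherwise, $|\gamma-1|\ge1/X$ for every setting, so $\mathrm{OPT}\le5+8X$. After rounding by Lemma 3.2, we have $\langle G\rangle=O(\sigma L)$. Thus, $\langle G\rangle^{1-\varepsilon}$ and $\log X$ are both $o(L)$. □

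This reduction depends on a weak line that cannot be switched off. In a fully switchable network, one might hope to discard all weak lines. The next construction shows that an exponentially weak line can be indispensable.

**Theorem 4.5.** *Unless $\mathrm P=\mathrm{NP}$, no ratio $m^{1-\varepsilon}$ with $\varepsilon>0$ is achievable on fully switchable networks that consist of an SPG and one further line.*

*Proof.* Take a SubsetSum instance as in the previous proof and an integer $\lambda\ge2$. Put $\eta=1/(10\lambda NX)$ and $K=\lceil\lambda\ln(\lambda/\eta)\rceil$. Let

$$c_i=\lambda(1-1/\lambda)^{i-1}\quad(1\le i\le K+1),\qquad p_i=\eta^r\lambda^{-r(i-1)}\quad(1\le i\le K),$$

and $p_{K+1}=0$. Then $\bar c:=c_{K+1}\le\eta$. The nodes are $s,t,z,v_1,\dots,v_{K+1}$, and we write $h=v_{K+1}$. Let $\Pi=2$. We specify the lines by capacity and drop limit.

| Line | $u_a$ | $d_a$ |
|---|---|---|
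| $(s,v_1)$ | $\lambda$ | $1-p_1$ |
| chain line $(v_i,v_{i+1})$, $i\le K$ | $c_{i+1}$ | $p_i-p_{i+1}$ |
| spoke $(v_i,z)$, $i\le K$ | $c_i/\lambda$ | $p_i$ |
| $(z,t)$ | $\lambda-\bar c$ | $1$ |
| item line $(s,h)$, $j\le N$ | $k_j/X$ | $1$ |
| $(h,t)$ | $1+\bar c$ | $1$ |

Without $(v_K,h)$, this graph is an SPG.

Suppose that some items sum to $X$. Switch off the other item lines and set $\pi_s=2$, $\pi_{v_i}=1+p_i$, $\pi_z=1$, and $\pi_t=0$. All remaining lines are saturated, flow is conserved, and the value is $\lambda+1$.

Conversely, suppose that a feasible flow has value greater than $N+2$. The item lines carry at most $N$, so $(s,v_1)$ carries some $f>2$. We show that the instance is solvable.

*Step 1: Every chain line carries nonzero flow.* Otherwise, let $(v_l,v_{l+1})$ be the first one that does not. The nodes $v_1,\dots,v_l$ and their spokes then transport $f$ from $v_1$ to $z$. By (P2), all flows in this part are nonnegative, and the spoke at $v_l$ takes the entire nonzero flow that enters $v_l$.

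Let $c_iy_i$ be the flow that enters $v_i$, and let $P_i=(\pi_{v_i}-\pi_z)/p_i$. Then $y_l\le1/\lambda$ and $P_l\le1$. For $i<l$, we have

$$P_i=\lambda^{-r}P_{i+1}+(1-\lambda^{-r})\,y_{i+1}^r,\qquad y_i\le(1-1/\lambda)\,y_{i+1}+P_i^{1/r}/\lambda.$$

For $i=l-1$, this gives $P_i\le2\lambda^{-r}\le(2/\lambda)^r$ and $y_i\le2/\lambda$. Both right-hand sides are convex combinations, so these two bounds persist for all smaller $i$. Hence $f=\lambda y_1\le2$, a contradiction.

*Step 2: The items that are on sum to $X$.* Let $e$ be the flow on $(v_K,h)$, so $0<|e|\le\eta$. The spokes carry $f-e>0$ in total. Thus, some spoke is on, and so is $(z,t)$. The drop limits along the chain and this spoke give

$$|\pi_{v_1}-\pi_h|\le\eta^r,\qquad|\pi_z-\pi_h|\le2\eta^r.$$

Put $\varphi=f/\lambda\in(2/\lambda,1]$, $Y=(\pi_s-\pi_h)^{1/r}$, and $Z=(\pi_h-\pi_t)^{1/r}$. Since $\pi_s-\pi_{v_1}=(1-\eta^r)\varphi^r$, we have $|Y-\varphi|\le2\eta$. Moreover, $(\pi_z-\pi_t)^{1/r}=(f-e)/(\lambda-\bar c)$ differs from $\varphi$ by at most $2\eta$. Hence $|Z-\varphi|\le4\eta$.

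Let $\gamma X$ be the sum of the items that are on, so that the item lines carry $\gamma Y$ and $\gamma\le N$. If $(h,t)$ were off, then $\gamma Y=-e\ne0$. This would give $\gamma Y\ge(2/\lambda-2\eta)/X>\eta$, which is impossible. So $(h,t)$ is on, $Z\le1$, and $\gamma Y+e=(1+\bar c)Z$. It follows that $|\gamma Y-Z|\le2\eta$ and

$$|\gamma-1|\,\varphi\le\gamma|\varphi-Y|+|\gamma Y-Z|+|Z-\varphi|\le(2N+6)\eta.$$

Thus $|\gamma-1|\le(N+3)\lambda\eta<1/X$, and so $\gamma=1$.

Finally, let $\lambda=\sigma^{\lceil3/\varepsilon\rceil}$. After rounding by Lemma 3.2, the network has polynomial encoding length and $m=O(\lambda\sigma)$. The gap is $\Omega(\lambda/\sigma)$, whereas $m^{1-\varepsilon}=O(\lambda/\sigma^2)$. □

## 5. Bounded Treewidth and Planar Networks

The last two reductions use capacities of exponentially different sizes. For bounded treewidth and a sufficiently wide potential interval, this is the only obstacle. The resistances may still vary exponentially, so a uniform grid for the potentials is too coarse. We store potential differences in floating-point form instead.

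**Theorem 5.1.** *Fix $k$. Consider an instance of MaxThroughput of treewidth at most $k$ and an integer $U$ such that*

1. *any two of the capacities and limits differ by a factor of at most $U$, and*
2. *the potential intervals have a common subinterval of length $2d_{\max}/U$.*

*For $0<\varepsilon<1$, one can compute a setting and rational balances whose flow is feasible and has total supply at least $(1-3\varepsilon)\mathrm{OPT}$. The running time is polynomial in $\langle G\rangle$, $U$, and $1/\varepsilon$.*

*Proof.* Let $u_0$ be the smallest capacity or limit and $\omega=d_{\max}/U$. Shift the potentials so that every interval contains $[-\omega,\omega]$.

We may assume that some source is connected to some sink. With all switches on, sending $u_0/(nU)$ between them causes a drop of at most $\omega/n$ on each line and is therefore feasible. Hence $u_0/(nU)\le\mathrm{OPT}\le nUu_0$. Fix an integer $C\ge5r2^r$ and put

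$$\tau=\frac{\varepsilon u_0}{Cmn^2U},\qquad\delta=\frac{\tau}{2Uu_0}.$$

*Step 1: Sketches.* A *sketch* consists of a setting and a classical $\tilde b$-flow $\tilde x$ on the arcs that are not off, with all values in $\tau\mathbb Z$. We require $|\tilde x_a|\le u_a+\tau$ on lines and $|\tilde x_a|\le nUu_0+\tau$ on switches. The balances must have the prescribed signs and exceed the limits by at most $\tau$.

With an additional node $0$, a sketch defines the following system in $\pi$:

$$\begin{aligned}
\beta_a\psi(\tilde x_a-\tau)&\le\pi_v-\pi_w\le\beta_a\psi(\tilde x_a+\tau)&&\text{for lines }a=(v,w)\text{ that are not off},\\
0&\le\pi_v-\pi_w\le0&&\text{for switches }(v,w)\text{ that are on},\\
\underline\pi_v&\le\pi_v-\pi_0\le\overline\pi_v&&\text{for }v\in V.
\end{aligned}\tag{3}$$

We omit infinite bounds and write each inequality as $\pi_v-\pi_w\le\ell$. The sketch is *consistent* if (3) is solvable. It is *nearly consistent* if (3) is solvable after each $\ell$ is replaced by $\ell+\delta|\ell|$.

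Take an acyclic optimal flow and turn it into a circulation by joining the sources and sinks to an auxiliary node. By the integrality theorem for circulations, all its values can be rounded up or down to multiples of $\tau$ while preserving conservation. This gives a consistent sketch with total supply at least $\mathrm{OPT}-n\tau\ge(1-\varepsilon)\mathrm{OPT}$.

*Step 2: A rounded test.* Let $\mathbb F=\{j2^i:i,j\in\mathbb Z,\ |j|\le2^B\}$. Choose $B=O(\log(n/\delta))$ such that each right-hand side $\ell$ can be efficiently replaced by an upper bound in $\mathbb F$ with relative error at most $\delta_0=\delta/(2n+2)$, and such that rounding up to $\mathbb F$ has at most this relative error.

After this replacement, eliminate the variables in any order. To eliminate $\pi_z$, combine each pair of inequalities $\pi_v-\pi_z\le\ell$ and $\pi_z-\pi_w\le\ell'$ into a bound on $\pi_v-\pi_w$, obtained by rounding $\ell+\ell'$ up to $\mathbb F$. Reject if $v=w$ and this bound is negative. For each ordered pair of nodes, keep only the smallest bound.

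A consistent sketch is never rejected, since a solution of (3) satisfies all derived inequalities.

Conversely, suppose that a sketch is accepted. Consider a simple directed cycle of inequalities with right-hand sides $\ell_1,\dots,\ell_j$, where $j\le n+1$. Eliminating its nodes adds up these numbers in some order, with rounding after each addition. Rounding up is monotone, so the stored bounds never exceed the rounded partial sums. The rounded total is thus nonnegative. Each term undergoes at most $n+1$ roundings, so

$$0\le\sum_i\ell_i+\big((1+\delta_0)^{n+1}-1\big)\sum_i|\ell_i|\le\sum_i(\ell_i+\delta|\ell_i|).$$

A system of difference constraints without a negative cycle is solvable. Hence the sketch is nearly consistent.

Only polynomially many elements of $\mathbb F$ can occur. Indeed, the initial bounds are multiples of $2^{-P}$ with absolute value at most $2^P$, for some $P$ that is polynomial in $\langle G\rangle$ and $\log(U/\varepsilon)$. All later bounds are again multiples of $2^{-P}$, and an elimination at most quadruples the largest absolute value. This leaves $O((P+n)2^B)$ numbers.

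*Step 3: Dynamic programming.* Take a nice tree decomposition in which each arc is introduced once [5], and add the node $0$ to all bags. A state at a bag records the net outflow accumulated at each of its nodes. It also records the current bound for each ordered pair of its nodes. For fixed $k$, there are polynomially many states.

When an arc is introduced, we choose its state and flow and add its inequalities. At a join, we add the outflows and take the minima of the bounds. When a node is forgotten, all its arcs have been introduced, and all inequalities that involve it concern nodes of the current bag. We check its balance, add its potential bounds, and eliminate its variable. The variable $\pi_0$ is eliminated last.

For each state, we store the largest total supply of the forgotten nodes. This yields an accepted sketch of maximal supply. By Steps 1 and 2, it is nearly consistent and has supply at least $(1-\varepsilon)\mathrm{OPT}$.

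*Step 4: Repair.* Let $\tilde\pi$ solve the relaxed system with $\tilde\pi_0=0$. It agrees across the switches that are on. Define $y$ as in Lemma 3.1. Since $r\ge1$ and $|\tilde x_a\pm\tau|\le2Uu_0$, each line satisfies

$$|y_a-\tilde x_a|\le\tau+2\delta Uu_0=2\tau.$$

By Lemma 3.1, the potential-based $\tilde b$-flow $(x,\pi)$ satisfies $|x_a-\tilde x_a|\le4m\tau$. Hence $|x_a|$ and $|y_a|$ are at most $u_a+5m\tau\le(1+\varepsilon)u_a$. The drops of $\pi$ and $\tilde\pi$ on a line differ by at most

$$r\beta_a(2u_a)^{r-1}\cdot6m\tau\le3r2^rm\tau\,d_{\max}/u_0\le\varepsilon\omega/n.$$

Shift $\pi$ so that it agrees with $\tilde\pi$ at one node of each component. Then $|\pi_v-\tilde\pi_v|\le\varepsilon\omega$ everywhere, and so $(1+2\varepsilon)\underline\pi_v\le\pi_v\le(1+2\varepsilon)\overline\pi_v$. By (P1), dividing the flow by $1+2\varepsilon$ restores all capacities, limits, and potential bounds. The remaining supply is at least $(1-3\varepsilon)\mathrm{OPT}$. □

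For $s$-$t$-MaxFlow, we use the total capacity as the limit at $s$ and $t$. Any $U\ge2m\operatorname{spread}(G)$ then satisfies the hypotheses.

The lower bounds for planar and general networks rest on one construction. Let $\Gamma$ be a graph with two terminals, $N\ge1$ an integer, and $\lambda\ge2$ an even integer. The *ladder* is a fully switchable network on the nodes $v_0,\dots,v_{\lambda-1}$ and $w_0,\dots,w_{\lambda-1}$, with $s=v_0$ and $t=w_{\lambda-1}$. It consists of the following parts.

- Each *rung* $(v_i,w_i)$ has resistance 1 and capacity 1.
- For $1\le i<\lambda$, the *lower line* $(w_{i-1},w_i)$ has resistance $(1-i/\lambda)^r$.
- For $\lambda/2<i<\lambda$, the *upper line* $(v_{i-1},v_i)$ has resistance $(i/\lambda)^r$.
- For $1\le i\le\lambda/2$, the nodes $v_{i-1}$ and $v_i$ are the terminals of a copy of $\Gamma$ whose lines have resistance $(i/\lambda)^r/N$.

All lines other than the rungs have capacity $\lambda N$, so $d_{\min}=1$. We assume $\Pi\ge\lambda^{r+1}$.

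**Lemma 5.2.**

1. *If $\Gamma$ has a path with exactly $N$ edges between its terminals, the value $\lambda$ is feasible.*
2. *Let $0<g<1$. Consider a setting in which each copy of $\Gamma$ either separates its terminals or connects them by a path of at most $(1-g)N$ lines that are on. Then every feasible value is at most $32r/g$.*

*Proof.* (1) Keep only the given path in each copy. Send 1 through each rung, $i$ through the $i$th lower line, and $\lambda-i$ from $v_{i-1}$ to $v_i$. Both rails then have drop $(i(\lambda-i)/\lambda)^r$ in step $i$, so the flow is potential-based. The total drop is at most $1+(\lambda-1)\lambda^r\le\Pi$.

(2) Consider a feasible flow of value $F$. Let $y_i$ be the flow on the $i$th lower line, and put $y_0=0$ and $y_\lambda=F$. The upper rail carries $F-y_i$ in step $i$. Rung $i$ carries $y_{i+1}-y_i$, so consecutive values differ by at most 1.

The rungs that are on divide the indices $0,\dots,\lambda$ into blocks on which $y_i$ is constant. Consider a block with value $y\in(0,F)$. It is bounded by two rungs that are on, and both rails conduct throughout the block. Let $R^+$ and $R^-$ be the effective resistances of the upper and lower rail in the block. Each rung has a drop of at most 1, so

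$$|R^+(F-y)^r-R^-y^r|\le2.$$

Suppose that all indices of the block are at most $\lambda/2$. Then $R^-\ge2^{-r}$, and (P3) gives $R^+\le(1-g)R^-$. Hence $y^r\le(1-g)(F-y)^r+2^{r+1}$. Taking roots yields $y\le(1-g/r)(F-y)+4$, and so

$$y\le\Big(\frac12-\frac g{4r}\Big)F+4.$$

Suppose instead that all indices exceed $\lambda/2$. Then $R^+\ge R^-$ and $R^+\ge2^{-r}$. Hence $F-y\le y+4$, that is, $y\ge F/2-2$.

At most one block is of neither kind. Thus, at most one distinct value $y_i$ lies in the open interval from $(\frac12-\frac g{4r})F+4$ to $F/2-2$. The sequence runs from $0$ to $F$ in steps of at most 1, so this interval has length at most 2. This gives $gF/(4r)-6\le2$. □

**Theorem 5.3.** *Let $\mathcal C$ be a minor-closed class of graphs and $c'>r$ a constant. Consider $s$-$t$-MaxFlow on networks from $\mathcal C$ with spread at most $m^{c'}$.*

1. *If $\mathcal C$ has bounded treewidth, there is an FPTAS.*
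2. *Otherwise, no ratio $m^{1-\varepsilon}$ with $\varepsilon>0$ is achievable unless $\mathrm P=\mathrm{NP}$. This holds even for fully switchable planar networks of maximum degree 3.*

*Proof.* Part (1) follows from Theorem 5.1. A minor-closed class of unbounded treewidth contains all planar graphs [18], so it remains to treat these.

It is NP-complete to decide whether a planar cubic graph $H$ is Hamiltonian [7]. For an edge of $H$, form $\Gamma$ by deleting this edge and attaching a pendant terminal to each of its ends. Let $N=|V(H)|+1$. If a Hamiltonian cycle uses the edge, then $\Gamma$ has a path with $N$ edges between its terminals. Otherwise, all such paths have at most $N-1$ edges.

The terminals lie on a common face, so the ladder is planar and has maximum degree 3. Take $\lambda=2N^{\lceil3/\varepsilon\rceil}$ and $\Pi=\lceil\lambda^{r+1}\rceil$. Then $m=\Theta(\lambda N)$, and the spread is $O(m^r)$. By Lemma 5.2 with $g=1/N$ and Lemma 3.2, the gap is $\Omega(\lambda/N)$, whereas $m^{1-\varepsilon}=O(\lambda/N^2)$. Trying all edges of $H$ thus decides Hamiltonicity. □

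## 6. General Active Networks

The preceding lower bounds use lines that saturate at a very small fraction of the potential range. We now determine how the best ratio depends on this fraction. A line is *overloaded* if $|x_a|>u_a$.

**Lemma 6.1.** *Let $G$ be fully switchable and $\kappa=\kappa(G)$. Let $f$ be a classical $s$-$t$-flow of value $\Lambda$ that obeys the capacities and satisfies $E(f)\le\Pi\Lambda$. Let $0<F\le\Lambda/(4\kappa^{1/(r+1)})$.*

*Start with all lines on. Repeatedly compute the potential-based flow of value $F$ and switch off an arbitrary nonempty set of overloaded lines. Throughout this process, $s$ and $t$ remain connected and $\pi_s-\pi_t\le\Pi$.*

*Proof.* We may assume that $f$ is acyclic. Let $B$ be any set of lines with total capacity $u(B)\le\Lambda/2$. Removing the paths of $f$ that meet $B$ leaves a flow of value at least $\Lambda/2$. Scale this flow to value $F$. By (P1), the potential-based flow $x$ of value $F$ in $G-B$ satisfies

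$$E(x)\le(2F/\Lambda)^{r+1}\,\Pi\Lambda\le d_{\min}\Lambda/4. \tag{4}$$

Since $2F/\Lambda\le1/2$, the first inequality also gives $\pi_s-\pi_t=E(x)/F\le2(2F/\Lambda)^r\Pi\le\Pi$.

It therefore suffices to show that the set $B$ of lines that are off always satisfies $u(B)\le\Lambda/4$. We prove this by induction, together with $E(x)\ge d_{\min}u(B)$. Both statements hold initially.

Let $B'$ be the next set that is switched off. Each $a\in B'$ has $\beta_a|x_a|^{r+1}\ge d_{\min}u_a$, so $u(B')\le\Lambda/4$ by (4). Hence the next flow $x'$ exists and satisfies (4) as well.

The difference $x'-x$ is a circulation in $G-B$, so $\sum_a\beta_a\psi(x_a)(x'_a-x_a)=0$. Therefore,

$$E(x')-E(x)=\sum_a\beta_a\Big(|x'_a|^{r+1}-|x_a|^{r+1}-(r+1)\psi(x_a)(x'_a-x_a)\Big).$$

Each term is nonnegative by convexity, and for $a\in B'$ it equals $r\beta_a|x_a|^{r+1}$. Thus $E(x')\ge d_{\min}u(B\cup B')$. Applying (4) to $x'$ gives $u(B\cup B')\le\Lambda/4$. □

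For the lower bounds, we use the theorem of Karger, Motwani, and Ramkumar [12] that no constant ratio is achievable for the longest path problem in undirected graphs unless $\mathrm P=\mathrm{NP}$.

**Theorem 6.2.** *There is a constant $c>0$, depending only on $r$, such that the following holds for every rational $\kappa\ge1$ on the instances with $\kappa(G)\le\kappa$.*

1. *Ratio $2\kappa^{1/r}$ is achievable. Ratio $c\,\kappa^{1/r}$ is not, unless $\mathrm P=\mathrm{NP}$.*
2. *On fully switchable networks, ratio $5\kappa^{1/(r+1)}$ is achievable. Ratio $c\,\kappa^{1/(r+1)}$ is not, unless $\mathrm P=\mathrm{NP}$.*

*The running times are polynomial in $\langle G\rangle$, independently of $\kappa$.*

*Proof.* *Algorithm for (1).* Turn on all switches, and let $\beta$ be the effective resistance. The flow with drop $\min\{\Pi,d_{\min}\}\ge\Pi/\kappa$ is feasible by (P2). By (P3), we have $\mathrm{OPT}\le(\Pi/\beta)^{1/r}$. The factor 2 allows for computing $\beta$ approximately.

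*Algorithm for (2).* For a given $F$, compute the flow on each line up to $0.05u_a$. Switch off the lines whose computed flow exceeds $0.95u_a$ in absolute value, and repeat until there are none. Accept if $s$ and $t$ are connected and the drop, computed up to $0.05\Pi$, is at most $0.95\Pi$. An accepted flow is feasible.

Apply Lemma 6.1 with capacities $0.9u_a$ and potential range $0.9^r\Pi$, which leaves $\kappa(G)$ unchanged. Let $f$ be $0.9$ times an optimal flow; it satisfies the energy condition by (P2). The lemma shows that every $F\le0.9\,\mathrm{OPT}/(4\kappa(G)^{1/(r+1)})$ is accepted. Both $|\log\mathrm{OPT}|$ and $\log\kappa(G)$ are polynomially bounded, so we can try all relevant powers of $1.1$. The largest accepted one is at least $\mathrm{OPT}/(5\kappa^{1/(r+1)})$.

*Lower bound for (2).* By choosing $c$ small, we may assume that $\kappa$ is large. Let $\Pi=\kappa$, and let $\lambda$ be the largest even integer with $\lambda^{r+1}\le\kappa$. Suppose that some ratio below $\lambda/(256r)$ is achievable.

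Given a graph $\Gamma$, run the algorithm on the ladders for all pairs of terminals and all $N<|V(\Gamma)|$. We round all resistances except those of the rungs by Lemma 3.2, so that $\kappa(G)=\kappa$.

Consider the run in which the terminals and $N$ belong to a longest path. By Lemma 5.2(1), the rounded ladder has $\mathrm{OPT}\ge\lambda/2$. The returned setting thus has value greater than $128r$, and greater than $64r$ before rounding. By Lemma 5.2(2) with $g=1/2$, some copy of $\Gamma$ connects its terminals, and its shortest connecting path has more than $N/2$ lines.

We compute shortest connecting paths in all copies of all runs and return the longest one. This approximates the longest path within a factor of 2, so $\mathrm P=\mathrm{NP}$.

*Lower bound for (1).* Use Lemma 4.3 with $\Pi=\kappa$. Replace $(s,v)$ by a copy of $\Gamma$ with switchable lines of resistance $1/N$, and let all large capacities equal $\kappa N$. Then $d_{\min}=1$.

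A path with $N$ edges gives $\gamma=1$ and value $\kappa^{1/r}$. If the copy is disconnected or has a connecting path with at most $N/2$ lines, then $\gamma=0$ or $\gamma\ge2^{1/r}$. In both cases, the value is at most $5+12r$. As before, a ratio below $\kappa^{1/r}/(5+12r)$ yields a 2-approximation of the longest path. □

## 7. Conclusions

In the model of Section 2, series-parallel graphs are the limit of approximability for arbitrary data, and bounded treewidth is the limit for polynomial spread. In general networks, the best ratio as a function of $\kappa$ is known up to a constant factor. A switch on every line improves its exponent from $1/r$ to $1/(r+1)$.

Several questions remain open. Theorem 4.4 is a dichotomy when switches may be placed arbitrarily. For fully switchable networks with arbitrary data, we have not classified the graph classes that lie between those of Theorems 4.1 and 4.5. For several sources and sinks, Theorem 5.1 needs bounded spread, and we do not know whether this can be avoided on cacti. Finally, the lower bounds of Theorem 6.2 for constant $\kappa$ use nonplanar networks. It would be interesting to know whether planar networks with constant $\kappa$ admit an approximation scheme.
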